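# Sparsity of block-wise networks across block sizes

Claude

*Autonomous unpublished manuscript*

**Summary** In a Gaussian network with block-wise dependence, the conditional independence graph between blocks changes with the number of units per block, even when all covariances between units are held fixed. We ask at how many block sizes this graph can be sparse without being sparse at every size. The answer is linear in the degree and does not involve the number of blocks. For blocks of equal size, if no block has more than $d$ links at each of $16d+2$ sizes, then no block has more than $13d/12$ links at any size. No relation between the graphs at the given sizes is assumed. Conversely, for any $k$ sizes there are arbitrarily large networks that have degree at most $2k$ at those sizes and are complete at all others. We also obtain a bound on the total number of links that is optimal up to constants and, under bounded eigenvalues, a version for approximate zeros. The bounds for exact zeros hold along every line of positive definite matrices. We apply them to the identification of an unknown block size.

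**Keywords:** *Block-wise dependence, Graphical modelling, Loewner matrices, Partial identification, Subsampling.*

## 1. INTRODUCTION

Sparsity of the precision matrix is the assumption that makes large Gaussian networks estimable. When units belong to known groups, such as households, sectors or regions, it can be imposed on the links between groups. Moscone et al. (2017) develop this idea for $G$ blocks of $M$ units each. They show that the links between blocks are the non-zero off-diagonal elements of the precision matrix of block averages, which they estimate by the Graphical LASSO. Their rate of convergence depends on the number of these links.

The precision matrix of block averages depends on $M$. A unit that is dropped from the data is no longer conditioned on, so links can appear or disappear although no covariance has changed. This happens when data are subsampled or when units are held out for prediction. It is therefore natural to ask whether sparsity is a property of the blocks or of the size at which they are observed. *At how many block sizes can a network be sparse, if it is not sparse at all of them?*

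We answer this question up to an absolute constant. A network that has maximum degree at most $d\ge 1$ at more than $16d+1$ sizes has maximum degree at most $13d/12$ at every size. With $d/2$ sizes or fewer, it can be complete at all the remaining ones. For the total number of links, we show that a network with $S$ links at some size has, on average over any $k\ge4$ sizes, at least a constant times $\min\{S,k\sqrt S\}$ links, and that this order is attained. These bounds hold for all parameter values and do not depend on $G$.

Several authors have noted that graphs of this kind are fragile. Eisenach et al. (2020) distinguish the graph of cluster averages from the graph of the latent cluster effects, which is our case $M=\infty$, and point out that the two typically differ. Katiyar et al. (2019) and Zahin et al. (2022) study what can be recovered of a Gaussian graph after independent noise has been added. Leonelli (2026) describes the links created by perturbing a variance. Shalizi and Rinaldo (2013) examine consistency under sampling for random graph models, and Davezies et al. (2009) use variation in group size to identify peer effects. We are not aware of an earlier dimension-free bound on the number of sizes, or noise levels, at which a graph can be sparse.

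The closest results come from matrix theory. Comparing two sizes amounts to comparing a positive definite matrix with its inverse, and both can be sparse; see Strang (2010) and Macnamara et al. (2021). Gupta et al. (2026, Theorem 2.6) give a sharp lower bound on the number of non-zero elements in an irreducible pair of this kind. For a connected network, it forces an average degree of about three over two sizes. Applied to all pairs among $k$ sizes, it gives the same constant. At the other extreme, counting the zeros of each element of the precision matrix as a function of $1/M$ is informative only when $k$ is of order $G$. Our bounds have the correct order throughout the range in between.

Two ingredients of our proof are classical. One is the use of the rank of a Loewner matrix to bound the order of a rational function (Antoulas and Anderson, 1986; Mayo and Antoulas, 2007). The other is the random selection of a nearly independent set of nodes (Alon and Spencer, 2016). We combine them by observing that sparsity makes a large submatrix of the Loewner matrix block diagonal, while positive definiteness makes each diagonal block non-singular.

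Section 2 describes how the network depends on the block size. Section 3 gives the main results and extends them to unequal blocks and approximate zeros. Section 4 shows that their order cannot be improved, Section 5 applies them to an unknown block size, and Section 6 concludes. Proofs are in the Appendix.

We write $|J|$ for the number of elements of a set $J$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Graphs are undirected and have no loops.

## 2. BLOCK-WISE NETWORKS AT DIFFERENT BLOCK SIZES

Consider $G$ blocks of $M$ jointly Gaussian units, with covariance matrix

$$\boldsymbol\Sigma=(\boldsymbol\Sigma_G\otimes\mathbf 1_M)+(\boldsymbol\Gamma_G\otimes\mathbf I_M).\tag{2.1}$$

Here $\mathbf 1_M$ is the $M\times M$ matrix of ones, $\boldsymbol\Sigma_G$ is positive definite, and $\boldsymbol\Gamma_G=\operatorname{diag}(\gamma_1,\dots,\gamma_G)$ with all $\gamma_g>0$. Keeping $m<M$ units from each block gives (2.1) again, with the same $\boldsymbol\Sigma_G$ and $\boldsymbol\Gamma_G$. We therefore hold these two matrices fixed and let $M$ vary.

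The precision matrix of the block averages is

$$\boldsymbol\Phi(M)=\Big(\boldsymbol\Sigma_G+\frac1M\boldsymbol\Gamma_G\Big)^{-1}.\tag{2.2}$$

For units in different blocks $g$ and $h$, the corresponding element of $\boldsymbol\Sigma^{-1}$ is $\phi_{gh}(M)/M^2$; see equation (2.6) of Moscone et al. (2017). A *size* is a positive integer or $\infty$, with $\boldsymbol\Phi(\infty)=\boldsymbol\Sigma_G^{-1}$. Blocks $g\ne h$ are *linked at size $M$* if $\phi_{gh}(M)\neq0$.

Let $d_g(M)$ be the number of links of block $g$, and let $s(M)=\sum_g d_g(M)$. Thus $s(M)$ counts each link in both directions, and it is the quantity $s_G$ of Moscone et al. (2017).

We call a pair of blocks a *potential link* if it is linked at some size. Each $\phi_{gh}$ is a rational function of $1/M$, so all potential links are present at all but finitely many sizes. Put

$$D_g=\max_M d_g(M),\qquad S=\max_M s(M)=\sum_gD_g .$$

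Some connected networks are sparse at every size. For every even $G\geq4$ there is a symmetric orthogonal matrix $\mathbf O$ whose graph is connected and has maximum degree at most four (Barrett et al., 2022, Lemma 2.2). If $\boldsymbol\Sigma_G=2\mathbf I+\mathbf O$ and $\boldsymbol\Gamma_G=\mathbf I$, then $\boldsymbol\Phi(M)$ is proportional to $(2+1/M)\mathbf I-\mathbf O$, and the graph never changes. This relies on cancellations between paths, which cannot occur when the weights have one sign.

**PROPOSITION 2.1. (WEIGHTS OF ONE SIGN)** *Suppose that the non-zero off-diagonal elements of $\boldsymbol\Phi(M_0)$ all have the same sign. Then any two blocks joined by a path at size $M_0$ form a potential link.*

Hence a connected conditional autoregressive model with non-negative weights between blocks is complete at all but finitely many sizes. The proposition also applies to the Monte Carlo design described by Moscone et al. (2017), in which the elements of $\boldsymbol\Phi(\infty)$ are Bernoulli variables. It does not say how many exceptional sizes there can be.

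## 3. SPARSITY AT SEVERAL BLOCK SIZES

Let $\mathcal M$ be a set of $k$ sizes, and define

$$\bar d_g=\frac1k\sum_{M\in\mathcal M}d_g(M),\qquad \bar s=\frac1k\sum_{M\in\mathcal M}s(M).$$

Our main result says that a potential link can be missing at most of these sizes only if both its ends lie in a set of blocks whose average degree is already at least of order $k$.

**THEOREM 3.1. (EXCEPTIONAL BLOCKS)** *Let $k\ge4$. There is a set $B$ of blocks, possibly empty, such that:*

*(a) every potential link with at least one end outside $B$ is present at $k/2$ or more of the sizes in $\mathcal M$;*

*(b) $\sum_{g\in B}\bar d_g\ge (k-1)|B|/16$.*

To see the idea, associate with each block the span of its columns in the matrices $\boldsymbol\Phi(M)$. If this space has dimension at most about $k/2$, the elements of the column are rational functions of low order, and they have few zeros. The remaining blocks form $B$. Members of $B$ that are seldom linked to each other turn out to contribute linearly independent subspaces, each of dimension of order $k$. There is room for only a few such subspaces, so the members of $B$ must have many links.

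**THEOREM 3.2. (DEGREES AND LINKS AT ALL SIZES)** *(a) Suppose that $\bar d_g\le d$ for all $g$, where $d\ge1$, and that $k>16d+1$. Then, for all $g$,*

$$D_g\le d+\frac{4d^2}{3k}\le\frac{13}{12}\,d.\tag{3.1}$$

*(b) For every $k\ge4$,*

$$\sum_{g=1}^G\min\{D_g,k-1\}\le16\,\bar s,\qquad S\le2\bar s+\Big(\frac{16\,\bar s}{k-1}\Big)^2.\tag{3.2}$$

The $k$ graphs in part (a) may all be different, so the assumption by itself allows their union to have degree $kd$. If $d$ is an integer and $k$ also exceeds $4d^2/3$, then (3.1) shows that the bound $d$ itself holds at every size.

Part (b) allows for hubs. Suppose that the network is complete at some size and that $1\le d<(G-1)/16$. By the first inequality in (3.2), its average degree can be $d$ or less at no more than $16d+1$ sizes. By Proposition 2.1, this covers every network that is connected and has weights of one sign at some size. For an arbitrary network, the second inequality in (3.2) gives

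$$\bar s\ge\min\Big\{\frac S4,\ \frac{(k-1)\sqrt S}{23}\Big\}.\tag{3.3}$$

### *3.1. Unequal blocks and general lines*

The proofs do not use the fact that $\boldsymbol\Gamma_G$ is diagonal. They give the following property of Gaussian graphical models in general.

**THEOREM 3.3. (LINES OF POSITIVE DEFINITE MATRICES)** *Let $\boldsymbol\Psi_0$ and $\boldsymbol\Psi_1$ be real symmetric $G\times G$ matrices, and let $\mathcal U$ be the open interval on which $\boldsymbol\Psi(u)=\boldsymbol\Psi_0+u\boldsymbol\Psi_1$ is positive definite. Theorems 3.1 and 3.2 hold with sizes replaced by points of $\mathcal U$ and $\boldsymbol\Phi(M)$ replaced by $\boldsymbol\Psi(u)^{-1}$.*

Suppose that block $g$ has $M_g<\infty$ units. By the Woodbury identity, the element of $\boldsymbol\Sigma^{-1}$ for units in blocks $g\ne h$ is $-1/(\gamma_g\gamma_h)$ times the $(g,h)$ element of

$$\big(\boldsymbol\Sigma_G^{-1}+\operatorname{diag}(M_1/\gamma_1,\dots,M_G/\gamma_G)\big)^{-1}.$$

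The matrix being inverted is affine in $(M_1,\dots,M_G)$. Theorem 3.3 therefore applies along any line of size vectors. Examples are sampling all blocks at a common rate, and holding out the same number of units from each of a given set of blocks.

Positive definiteness cannot be replaced by invertibility. For $\boldsymbol\Psi(u)=\mathbf 1_G+\operatorname{diag}(u-1,\dots,u-G)$, the off-diagonal elements of the inverse are $-\prod_{l\ne g,h}(u-l)/\det\boldsymbol\Psi(u)$. At each of $u=1,\dots,G$ the matrix is invertible and the graph is a star, while for large $u$ the graph is complete. This gives $k=G$, $\bar s=2(G-1)$ and $S=G(G-1)$, so (3.2) fails for large $G$.

### *3.2. Approximate zeros*

We return to equal blocks. The same number of sizes is sufficient when the zeros are only approximate. For a graph $E$ on the blocks, let

$$\operatorname{err}(M,E)=\frac1G\sum_{g\ne h:\ \{g,h\}\notin E}\phi_{gh}(M)^2 .$$

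**THEOREM 3.4. (STABILITY)** *Suppose that the eigenvalues of $\boldsymbol\Sigma_G$ and $\boldsymbol\Gamma_G$ lie in $[1/K,K]$, that $d\ge1$, and that $k>16d+1$. For each $M\in\mathcal M$, let $E_M$ be a graph of maximum degree at most $d$ with $\operatorname{err}(M,E_M)\le\varepsilon^2$, where $0<\varepsilon\le1/3$. Let $H$ consist of the pairs that belong to at least $k/2$ of these graphs. Then $H$ has maximum degree at most $2d$ and, at every size $M$,*

$$\operatorname{err}(M,H)\le C\,\big(\ln(1/\varepsilon)\big)^{-c},$$

*where $C,c>0$ depend only on $K$, $d$ and $\mathcal M$.*

The rate is slow, and we do not claim that it is optimal. However, it does not depend on $G$. Along a sequence of growing networks with $K$, $d$ and $\mathcal M$ fixed, errors that vanish at the sizes in $\mathcal M$ imply that the error of $H$ vanishes uniformly over all sizes.

## 4. NETWORKS THAT ARE SPARSE AT PRESCRIBED SIZES

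We now show that the number of sizes in Section 3 has the right order. Consider a Gaussian Markov chain observed with noise. At a node where the noise variance is zero, the observation separates the two sides of the chain. We arrange for the noise term, which may here be negative, to vanish at different nodes for different sizes. Matrices with this structure are known from the theory of orthogonal rational functions; see Van Barel et al. (2005).

Let $\mathbf Q$ be the $G\times G$ tridiagonal matrix with $1/2$ on the diagonal and $-1/8$ next to it. Let $\tau_1,\tau_2,\dots$ run cyclically through the $k$ numbers $1/M$, $M\in\mathcal M$, and set

$$\boldsymbol\Sigma_G=\mathbf Q^{-1}-\operatorname{diag}(\tau_1,\dots,\tau_G),\qquad\boldsymbol\Gamma_G=\mathbf I.\tag{4.1}$$

**THEOREM 4.1. (OPTIMALITY)** *Let $\mathcal M$ be any set of $k\ge1$ sizes, and let $G\ge2$. In model (4.1), the eigenvalues of $\boldsymbol\Sigma_G$ lie in $[1/3,4]$, and the following hold.*

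*(a) If $M\in\mathcal M$, then $d_g(M)\le2k$ for all $g$, and $s(M)\le(k+1)(G-1)$.*

*(b) If $M\notin\mathcal M$, the network is complete. More precisely, with $\eta=\min_{M'\in\mathcal M}|1/M-1/M'|$,*

$$|\phi_{gh}(M)|\ge\tfrac14(\eta/32)^{|g-h|}\quad\text{for all }g\neq h.$$

For an integer $d\ge2$, consider all networks, of any dimension, whose maximum degree exceeds $2d$ at some size. By Theorems 3.2 and 4.1, the largest number of sizes at which such a network can have maximum degree at most $d$ lies between $\lfloor d/2\rfloor$ and $16d+1$.

Model (4.1) also has $S=G(G-1)$ and $\bar s\le\min\{S,(k+1)\sqrt S\}$. Hence (3.3) is attained up to a constant for every $k\ge4$ and every $G\ge2$.

Finally, fix $M\notin\mathcal M$. A graph $E$ of maximum degree $D\le G-2$ omits, for each $g$, some $h\ne g$ with $|g-h|\le D+1$. By part (b), $\operatorname{err}(M,E)$ stays bounded away from zero as $G$ grows with $D$ fixed. A number of sizes proportional to $d$ is therefore needed in Theorem 3.4 as well.

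## 5. AN APPLICATION: BLOCKS OF UNKNOWN SIZE

Suppose that we observe $m\ge2$ units from each block, selected independently of the outcomes, and that the common size of the blocks is unknown. The distribution of the data determines $\boldsymbol\Sigma_G$ and $\boldsymbol\Gamma_G$, and it does not depend on that size. Without further assumptions, every $M\ge m$ is possible.

Now assume that the network of the full population has average degree at most $d$. The identified set for the size becomes

$$\mathcal I(d)=\{M\ge m:\ s(M)\le dG\}.$$

**COROLLARY 5.1. (IDENTIFIED SET)** *If $s(m)>2dG$, then*

$$|\mathcal I(d)|\le\max\Big\{3,\ 1+\frac{16\,dG}{\sqrt{s(m)-2dG}}\Big\}.$$

*Conversely, if $G>d+1$, every non-empty set of at most $d-1$ sizes larger than $m$ equals $\mathcal I(d)$ for some model whose network is complete at size $m$.*

If a fixed share $\pi$ of all pairs of blocks is linked at size $m$, the bound is about $1+16d/\sqrt\pi$ for large $G$. A dense sample from a sparse population thus restricts the number of unobserved units to a list whose length does not grow with the network. The converse shows that sparsity alone does not give point identification for all parameter values.

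## 6. CONCLUDING REMARKS

A block-wise network can have degree at most $d$ at a number of sizes proportional to $d$ and be complete at all others. Beyond a constant multiple of that number, sparsity extends to every size, however many blocks there are. A sparsity assumption made at one size should therefore not be carried over to a subsample or to the latent block effects without further argument.

Our results concern population matrices, and they determine the threshold only up to a constant. We have not found its exact value between $\lfloor d/2\rfloor$ and $16d+1$, nor the best rate in Theorem 3.4. It would also be useful to treat vectors of block sizes that do not lie on a line, as arise under irregular patterns of missing units.

## APPENDIX

### *Preliminary results*

We index sizes by $t=1/M$. Let $\mathcal T$ be the set of $k$ values corresponding to $\mathcal M$, and let $n=\lfloor k/2\rfloor$. The three lemmas below and the proofs of Theorems 3.1 and 3.2 are valid for any positive definite $\boldsymbol\Gamma_G$ and any real values $t\ge0$.

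Let $\mathbf A=\boldsymbol\Gamma_G^{-1/2}\boldsymbol\Sigma_G\boldsymbol\Gamma_G^{-1/2}$ and $\mathbf R(t)=(\mathbf A+t\mathbf I)^{-1}$. Let $\mathbf b_g$ be the $g$th column of $\boldsymbol\Gamma_G^{-1/2}$, so that $\mathbf b_1,\dots,\mathbf b_G$ form a basis. For each distinct eigenvalue $\lambda>0$ of $\mathbf A$, let $\mathbf P_\lambda$ be the projection onto its eigenspace. Then $\phi_{gh}(M)=f_{gh}(t)$, where

$$f_{gh}(t)=\mathbf b_h'\mathbf R(t)\mathbf b_g=\sum_\lambda\frac{\mathbf b_h'\mathbf P_\lambda\mathbf b_g}{\lambda+t}.\tag{A.1}$$

For $t\ne u$, the resolvent identity gives the elements of the Loewner matrix:

$$\mathbf b_g'\mathbf R(t)\mathbf R(u)\mathbf b_h=\frac{f_{gh}(t)-f_{gh}(u)}{u-t}.\tag{A.2}$$

Let $V_g$ be the span of the vectors $\mathbf P_\lambda\mathbf b_g$. Its dimension, $r_g$, is the number of $\lambda$ with $\mathbf P_\lambda\mathbf b_g\ne\mathbf 0$.

For a graph $E$ and a set $J$ of blocks, $E[J]$ denotes $J$ together with all its neighbours in $E$. We write $N$ for the graph of potential links, that is, of pairs for which $f_{gh}$ is not identically zero.

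**LEMMA A.1.** *(a) A potential link of block $g$ is absent for at most $r_g-1$ values of $t$. (b) For every set $J$ of blocks, $\dim\sum_{g\in J}V_g\le|N[J]|$. In particular, $r_g\le D_g+1$.*

**Proof:** The sum in (A.1) has at most $r_g$ non-zero terms. Over a common denominator, its numerator has degree at most $r_g-1$, which proves (a).

If $f_{gh}$ is identically zero, all numerators in (A.1) vanish, so $\mathbf b_h$ is orthogonal to $V_g$. Hence $\sum_{g\in J}V_g$ is orthogonal to the $G-|N[J]|$ linearly independent vectors $\mathbf b_h$ with $h\notin N[J]$. This proves (b). □

Given graphs $E_t$ for $t\in\mathcal T$, disjoint sets $\mathcal T_1,\mathcal T_2\subset\mathcal T$ and a set $J$ of blocks, define

$$n_{gi}=\big|\{t\in\mathcal T_i:\ g\text{ has no }E_t\text{-neighbour in }J\}\big|,\qquad g\in J,\quad i=1,2.$$

**LEMMA A.2.** *If $E_t$ is the graph of links at $t$, then*

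$$\sum_{g\in J}\min\{r_g,n_{g1},n_{g2}\}\le|N[J]|.$$

**Proof:** Let $m_g$ be the $g$th summand. Choose sets $\mathcal T_{gi}\subset\mathcal T_i$ of $m_g$ values at which $g$ has no neighbour in $J$, and put $\pi_{gi}(\lambda)=\prod_{t\in\mathcal T_{gi}}(\lambda+t)$. For a real polynomial $q$ of degree less than $m_g$, define

$$\mathbf x_g(q)=q(\mathbf A)\pi_{g1}(\mathbf A)^{-1}\mathbf b_g,\qquad\mathbf y_g(q)=q(\mathbf A)\pi_{g2}(\mathbf A)^{-1}\mathbf b_g .$$

Both vectors lie in $V_g$. By partial fractions, $\mathbf x_g(q)$ is a linear combination of the vectors $\mathbf R(t)\mathbf b_g$ with $t\in\mathcal T_{g1}$. Likewise, $\mathbf y_g(q)$ is a linear combination of the vectors $\mathbf R(u)\mathbf b_g$ with $u\in\mathcal T_{g2}$.

Let $g\ne h$ belong to $J$, and let $t\in\mathcal T_{g1}$ and $u\in\mathcal T_{h2}$. Then $t\neq u$ and $f_{gh}(t)=f_{gh}(u)=0$. By (A.2), $\mathbf x_g(q)'\mathbf y_h(\tilde q)=0$ for all admissible $q$ and $\tilde q$. On the other hand, if $q\ne0$,

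$$\mathbf x_g(q)'\mathbf y_g(q)=\sum_\lambda\frac{q(\lambda)^2\,\|\mathbf P_\lambda\mathbf b_g\|^2}{\pi_{g1}(\lambda)\pi_{g2}(\lambda)}>0,\tag{A.3}$$

because the denominators are positive and $q$ has fewer than $r_g$ roots.

Suppose that $\sum_{g\in J}\mathbf x_g(q_g)=\mathbf 0$. Taking the inner product with $\mathbf y_h(q_h)$ gives $q_h=0$ for every $h\in J$. The linear map $(q_g)_{g\in J}\mapsto\sum_g\mathbf x_g(q_g)$ is therefore injective. Its domain has dimension $\sum_gm_g$, and its range lies in $\sum_{g\in J}V_g$. The result follows from Lemma A.1(b). □

**LEMMA A.3.** *Let $E_t$, $t\in\mathcal T$, be any $k\ge4$ graphs on the blocks, and let $H$ consist of the pairs that belong to at least $k/2$ of them. For a set $B$ of blocks, let $v(B)$ be the sum of the degrees of its members, averaged over the $k$ graphs. There are disjoint sets $\mathcal T_1,\mathcal T_2\subset\mathcal T$ of $n$ elements each, and a set $J\subset B$, such that*

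$$\sum_{g\in J}\min\{n_{g1},n_{g2}\}\ge|H[J]\setminus B|+2|B|-\frac{8\,v(B)}n .$$

**Proof:** Write $v(B)=x+y$. Here $x$ is the average number of adjacent ordered pairs in $B\times B$, and $y$ is the average number of edges from $B$ to its complement. If $k$ is odd, discard a graph with the largest number of edges inside $B$. Split the remaining $2n$ indices arbitrarily into $\mathcal T_1$ and $\mathcal T_2$. These $2n$ graphs contain, in total, at most $2nx$ adjacent ordered pairs in $B\times B$.

Place each member of $B$ in $J$ independently with probability $p=2/n\le1$. For $g\in J$, let $c_g$ be the number of pairs $(t,h)\in(\mathcal T_1\cup\mathcal T_2)\times J$ such that $\{g,h\}\in E_t$. Then $\min\{n_{g1},n_{g2}\}\ge n-c_g$, and so

$$\mathbb E\sum_{g\in J}\min\{n_{g1},n_{g2}\}\ge np|B|-2nxp^2=2|B|-\frac{8x}n .$$

At most $2y$ edges of $H$ join $B$ to its complement, so $\mathbb E|H[J]\setminus B|\le2yp=4y/n$. The expectation of the sum minus $|H[J]\setminus B|$ is thus at least $2|B|-8(x+y)/n$. Some realization of $J$ attains at least this value. □

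### *Proofs of the results in the text*

**Proof of Proposition 2.1:** We use a standard shortest-path argument; see Ahmadi et al. (2013). For $t$ near $t_0=1/M_0$,

$$(\boldsymbol\Sigma_G+t\boldsymbol\Gamma_G)^{-1}=\sum_{j\ge0}(t_0-t)^j\,\boldsymbol\Phi(M_0)\big(\boldsymbol\Gamma_G\boldsymbol\Phi(M_0)\big)^j .$$

Let $g$ and $h$ be at distance $\ell\geq1$ in the graph at size $M_0$. The coefficient of $(t_0-t)^{\ell-1}$ in the $(g,h)$ element is a sum over the shortest paths from $g$ to $h$. Each term is a product of $\ell$ non-zero off-diagonal elements of $\boldsymbol\Phi(M_0)$ and $\ell-1$ positive numbers. All terms have the same sign, so $f_{gh}$ is not identically zero. □

**Proof of Theorem 3.1:** Let $B=\{g:r_g\ge n+2\}$. By Lemma A.1(a), a potential link with an end outside $B$ is absent at no more than $n\le k/2$ sizes. This proves (a).

Apply Lemma A.3 to $B$ and the graphs of links. By part (a), $N[J]\subset B\cup H[J]$. For $g\in J$ we have $r_g>n\ge n_{gi}$. Lemmas A.2 and A.3 then give

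$$|H[J]\setminus B|+2|B|-\frac{8\,v(B)}n\le|N[J]|\le|B|+|H[J]\setminus B| .$$

Hence $\sum_{g\in B}\bar d_g=v(B)\ge n|B|/8\ge(k-1)|B|/16$. □

**Proof of Theorem 3.2:** By Theorem 3.1(a), $D_g\le2\bar d_g$ for $g\notin B$.

(a) Theorem 3.1(b) gives $d|B|\ge(k-1)|B|/16$. Since $k>16d+1$, the set $B$ is empty, and $D_g\le2d<k/8$ for all $g$. By Lemma A.1, each potential link of $g$ is absent at no more than $D_g$ sizes. Therefore

$$D_g(1-D_g/k)\le\bar d_g\le d .$$

This gives first $D_g\le8d/7$, and then $D_g\le d+D_g^2/k\le d+4d^2/(3k)$. The last inequality in (3.1) follows from $k>16d$.

(b) We have

$$\sum_g\min\{D_g,k-1\}\le2\sum_{g\notin B}\bar d_g+(k-1)|B|\le16\,\bar s .$$

Counted as ordered pairs, at most $2\bar s$ potential links have an end outside $B$. At most $|B|^2$ have both ends in $B$, and $|B|\le16\bar s/(k-1)$. □

**Proof of Theorem 3.3:** Choose $u_-,u_+\in\mathcal U$ so that the $k$ given points lie strictly between them. For $u_-<u<u_+$,

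$$\boldsymbol\Psi(u)=\frac{u_+-u}{u_+-u_-}\big(\boldsymbol\Psi(u_-)+t\,\boldsymbol\Psi(u_+)\big),\qquad t=\frac{u-u_-}{u_+-u}.$$

The map $u\mapsto t$ is one-to-one, and the scalar factor does not affect the zeros of the inverse. A rational function that vanishes on $(u_-,u_+)$ vanishes on $\mathcal U$, so the two parametrizations have the same potential links. The proofs of Theorems 3.1 and 3.2 now apply with $\boldsymbol\Psi(u_-)$ and $\boldsymbol\Psi(u_+)$ in place of $\boldsymbol\Sigma_G$ and $\boldsymbol\Gamma_G$. □

**Proof of Theorem 3.4:** Each edge of $H$ lies in at least $k/2$ of the $k$ graphs, so $H$ has maximum degree at most $2d$. Below, $C$ and $c$ are positive constants that depend only on $K$, $d$ and $\mathcal M$, and may change from line to line. All sizes correspond to $t\in[0,1]$, and the eigenvalues of $\mathbf A$ lie in $\Lambda=[K^{-2},K^2]$. Put

$$e_g^2=\sum_{t\in\mathcal T}\ \sum_{h\notin E_t[\{g\}]}f_{gh}(t)^2,\qquad\omega_g=\min_{\lambda_1,\dots,\lambda_n\in\Lambda}\Big\|\prod_{j=1}^n(\mathbf A-\lambda_j\mathbf I)\,\mathbf b_g\Big\| .$$

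By assumption, $\sum_ge_g^2\le k\varepsilon^2G$. The sets $B(\theta)=\{g:\omega_g>\theta\}$ take the place of $B$.

STEP 1. We show that, for all $g$ and all $t\in[0,1]$,

$$\sum_{h\notin H[\{g\}]}f_{gh}(t)^2\le C(\omega_g^2+e_g^2).\tag{A.4}$$

Let $q(\lambda)=\prod_j(\lambda-\lambda_j)$ attain the minimum that defines $\omega_g$. Then $c\le|q(-t)|\le C$. Write $q(-t)f_{gh}(t)=z_h(t)+\xi_h(t)$, where

$$z_h(t)=\mathbf b_h'\mathbf R(t)\big(q(-t)\mathbf I-q(\mathbf A)\big)\mathbf b_g,\qquad\xi_h(t)=\mathbf b_h'\mathbf R(t)q(\mathbf A)\mathbf b_g .$$

We have $\sum_h\xi_h(t)^2\le C\omega_g^2$. Also, $z_h$ is a polynomial of degree less than $n$, because $\lambda+t$ divides $q(-t)-q(\lambda)$. If $h\notin H[\{g\}]$, the pair $\{g,h\}$ is missing from at least $n$ of the graphs. Lagrange interpolation at $n$ such points gives

$$z_h(t)^2\le C\sum_{u\in\mathcal T:\ \{g,h\}\notin E_u}\big(f_{gh}(u)^2+\xi_h(u)^2\big).$$

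Summing over these $h$ proves (A.4).

STEP 2. Let $\|q\|_1$ be the sum of the absolute values of the coefficients of $q$. We show that every polynomial $q$ of degree at most $n$ satisfies

$$\|q(\mathbf A)\mathbf b_g\|\ge c\,\omega_g\|q\|_1.\tag{A.5}$$

Write $q(\lambda)=a\prod_j(\lambda-\zeta_j)$ with complex roots, so that $\|q\|_1\le|a|\prod_j(1+|\zeta_j|)$. Let $\lambda_j$ be the point of $\Lambda$ nearest to $\zeta_j$. For $\lambda\in\Lambda$,

$$|\lambda-\zeta_j|\ge\frac{(1+|\zeta_j|)\,|\lambda-\lambda_j|}{3K^2}.$$

If $|\zeta_j|\le2K^2$, this follows from $|\lambda-\zeta_j|\ge|\lambda-\lambda_j|$. Otherwise, it follows from $|\lambda-\zeta_j|\ge|\zeta_j|/2$ and $|\lambda-\lambda_j|\le K^2$. If $q$ has fewer than $n$ roots, set the remaining $\lambda_j$ equal to one and use $|\lambda-1|\le K^2$. We obtain $|q(\lambda)|\ge(3K^2)^{-n}\|q\|_1\prod_{j=1}^n|\lambda-\lambda_j|$ on $\Lambda$, which implies (A.5).

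STEP 3. Let $0<\theta'\le\theta$. Apply Lemma A.3 to $B(\theta)$ and the given graphs. For $g\in J$, put $m_g=\min\{n_{g1},n_{g2}\}$, and choose $\mathcal T_{g1}$ and $\mathcal T_{g2}$ as in Lemma A.2, using these graphs.

Let $\mathbf X$ have columns $\mathbf R(t)\mathbf b_g$ for $g\in J$ and $t\in\mathcal T_{g1}$. Let $\mathbf Y$ have columns $\mathbf R(u)\mathbf b_g$ for $g\in J$ and $u\in\mathcal T_{g2}$. The columns of $\mathbf Y$ are drawn without repetition from the $n$ matrices $\mathbf R(u)\boldsymbol\Gamma_G^{-1/2}$, so $\|\mathbf Y\|\le C$. Let $\mathbf L=\mathbf X'\mathbf Y$, and let $\mathbf L_0$ be its block diagonal part, with one block for each $g\in J$. We need three facts.

First, $\|\mathbf L-\mathbf L_0\|_F^2\le C\varepsilon^2G$. Indeed, each element outside the diagonal blocks has the form (A.2), with $\{g,h\}$ in neither $E_t$ nor $E_u$.

Second, all singular values of $\mathbf L_0$ are at least $c\theta^2$. By (A.3) and (A.5), $\mathbf x_g(q)'\mathbf y_g(q)\ge c\theta^2\|q\|_1^2$. Partial fractions give linear bijections between $q$ and the coefficient vectors of $\mathbf x_g(q)$ and $\mathbf y_g(q)$. These maps depend only on subsets of $\mathcal T$, so both coefficient vectors have norms between $c\|q\|_1$ and $C\|q\|_1$. The bound for each diagonal block follows by the Cauchy–Schwarz inequality.

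Third, $\mathbf L$ is close to a matrix of rank at most $|U|$, where $U=B(\theta')\cup H[J]$. Write $\mathbf L=(\boldsymbol\Gamma_G^{-1/2}\mathbf X)'\boldsymbol\Gamma_G^{1/2}\mathbf Y$. Row $h$ of $\boldsymbol\Gamma_G^{-1/2}\mathbf X$ has elements $f_{hg}(t)$ with $g\in J$. If $h\notin U$, then $\omega_h\le\theta'$ and $J$ does not meet $H[\{h\}]$. By (A.4), the squared norm of this row is at most $C(\theta'^2+e_h^2)$. Setting all such rows to zero reduces the rank of $\mathbf L$ to at most $|U|$, and changes $\mathbf L$ by at most $C(\theta'^2+\varepsilon^2)G$ in squared Frobenius norm.

By the Eckart–Young theorem, the squared Frobenius distance from $\mathbf L_0$ to any matrix of rank at most $|U|$ is at least the sum of the squares of its singular values after the $|U|$ largest. The three facts therefore give

$$\sum_{g\in J}m_g\le|B(\theta')|+|H[J]\setminus B(\theta)|+\frac{C(\theta'^2+\varepsilon^2)G}{\theta^4}.$$

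Now use Lemma A.3 and $v(B(\theta))\le d|B(\theta)|$. With $\beta(\theta)=|B(\theta)|/G$ and $\rho=2-8d/n$, we obtain

$$\rho\,\beta(\theta)\le\beta(\theta')+\frac{C(\theta'^2+\varepsilon^2)}{\theta^4}.\tag{A.6}$$

Note that $\rho>1$, because $n\ge(k-1)/2>8d$.

STEP 4. Let $w=\ln(1/\varepsilon)>1$ and $j=\lfloor\log_3\sqrt w\rfloor$. Define $\theta_i=\varepsilon^{3^{i-j}}$ for $i=0,\dots,j$. Then $\theta_0\le e^{-\sqrt w}$, and $\theta_{i+1}=\theta_i^3\ge\varepsilon$ for $i<j$. By (A.6), $\rho\beta(\theta_i)\le\beta(\theta_{i+1})+C\theta_0^2$ for $i<j$. Since $\beta\le1$, iteration gives

$$\beta(\theta_0)\le\rho^{-j}+C\theta_0^2 .$$

Each row of $\boldsymbol\Phi(M)$ has squared norm at most $K^2$. We use this bound for the rows in $B(\theta_0)$, and (A.4) for the others. This yields

$$\operatorname{err}(M,H)\le K^2\beta(\theta_0)+C(\theta_0^2+\varepsilon^2)\le C\big(\rho^{-j}+e^{-2\sqrt w}\big)\le Cw^{-c}.\qquad\square$$

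**Proof of Theorem 4.1:** The eigenvalues of $\mathbf Q$ lie in $[1/4,3/4]$, and $0\le\tau_l\le1$. This gives the bounds for $\boldsymbol\Sigma_G$.

Let $\delta_l=1/M-\tau_l$ and $\boldsymbol\Delta=\operatorname{diag}(\delta_1,\dots,\delta_G)$, so that $\boldsymbol\Phi(M)=(\mathbf Q^{-1}+\boldsymbol\Delta)^{-1}$. Put $\mathbf W=\mathbf I+\boldsymbol\Delta\mathbf Q$. Since $\|\boldsymbol\Delta\mathbf Q\|\le3/4$, all principal minors of $\mathbf W$ are positive.

Fix $g<h$. Let $\ell=h-g$, and let $U$ be the complement of $\{g,\dots,h\}$. We claim that

$$\phi_{gh}(M)=-8^{-\ell}\,\frac{\det\mathbf W_{UU}}{\det\mathbf W}\prod_{g<l<h}\delta_l,\tag{A.7}$$

where empty products and determinants equal one. If $\boldsymbol\Delta$ is invertible, the Woodbury identity gives $\boldsymbol\Phi(M)=\boldsymbol\Delta^{-1}-\boldsymbol\Delta^{-1}\mathbf F^{-1}\boldsymbol\Delta^{-1}$, with $\mathbf F=\mathbf Q+\boldsymbol\Delta^{-1}=\boldsymbol\Delta^{-1}\mathbf W$. The matrix $\mathbf F$ is tridiagonal, so the cofactor formula gives

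$$(\mathbf F^{-1})_{gh}=8^{-\ell}\,\frac{\det\mathbf F_{UU}}{\det\mathbf F}=8^{-\ell}\,\frac{\det\mathbf W_{UU}}{\det\mathbf W}\prod_{l=g}^h\delta_l .$$

This proves (A.7) for invertible $\boldsymbol\Delta$, and the general case follows by continuity. Thus $g$ and $h$ are linked if and only if no $l$ strictly between them has $\tau_l=1/M$.

(a) If $M\in\mathcal M$, every $k$th index has $\tau_l=1/M$. Linked blocks therefore satisfy $|g-h|\le k$, so $d_g(M)\le2k$. These indices cut the path $1,\dots,G$ into segments of lengths $\ell_i\le k$, with $\sum_i\ell_i=G-1$. Two blocks are linked exactly when they share a segment. Hence $s(M)=\sum_i\ell_i(\ell_i+1)\le(k+1)(G-1)$.

(b) If $M\notin\mathcal M$, then $|\delta_l|\ge\eta$ for all $l$, where $0<\eta\le1$. The ratio $\det\mathbf W/\det\mathbf W_{UU}$ is the determinant of a Schur complement of order $\ell+1$. Since $\|\mathbf W_{UU}^{-1}\|\le4$, this Schur complement has norm at most $7/4+4(3/4)^2=4$. By (A.7),

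$$|\phi_{gh}(M)|\ge8^{-\ell}\,4^{-\ell-1}\,\eta^{\ell-1}\ge\tfrac14(\eta/32)^\ell.\qquad\square$$

**Proof of Corollary 5.1:** If $\mathcal I(d)$ contains $k\ge4$ sizes, (3.2) gives

$$s(m)\le S\le2dG+\Big(\frac{16\,dG}{k-1}\Big)^2 .$$

Solving for $k$ gives the bound.

For the converse, use model (4.1) with $\mathcal M$ equal to the given set. At its $k\le d-1$ sizes, $s(M)\le(k+1)(G-1)\le dG$. At all other sizes, including $m$, we have $s(M)=G(G-1)>dG$. □
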